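\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{techlemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bu}{\bm u}
\newcommand{\bg}{\bm g}
\newcommand{\be}{\bm e}
\newcommand{\bh}{\bm h}
\newcommand{\bw}{\bm w}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bth}{\bm\theta}
\newcommand{\bom}{\bm\omega}
\newcommand{\eps}{\varepsilon}

\title{Optimal Zeroth-Order Methods for Nonconvex Stochastic Problems with Decision-Dependent Distributions:\\ Trading Bounded Variance for Wasserstein Sensitivity}
\author{Claude}
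\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to find an $\eps$-stationary point of a smooth nonconvex expected loss on $\R^d$ whose unknown distribution depends on the decision.
Hikima and Takeda proved the bound $O(d^{9/2}\eps^{-6})$ for a loss with bounded variance and a distribution map that is Lipschitz in the Wasserstein distance.
Later work reached $O(d^2\eps^{-6})$, but it still needs the variance bound and draws no benefit from the Wasserstein condition.
We show that the Wasserstein condition can take the place of the variance bound, and we determine the price of this exchange.
Let the loss have a bounded central moment of order $p\in[1,2]$, and let the distribution map be Lipschitz in the Wasserstein distance of order $r\in[1,\infty]$, where $(p,r)\ne(1,1)$.
First, we give a zeroth-order method for every such pair.
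For $r\ge4/3$, its sample complexity is $O(d^2\eps^{-6-\frac{2-p}{p}\frac{r}{r-1}})$.
Thus a first moment suffices, at a cost of $O(d^2\eps^{-8})$ for $r=2$ and $O(d^2\eps^{-7})$ for $r=\infty$, whereas no polynomial bound exists for $p=r=1$.
Second, we prove a matching lower bound whenever $d$ is at least an arbitrarily small fixed power of $1/\eps$.
The two bounds agree up to a constant factor, except for a polylogarithmic factor in one case with $p=4/3$.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align*}
{\rm (P)}\quad \min_{\bx\in\R^d}\quad F(\bx):=\E_{\bxi\sim D(\bx)}[f(\bx,\bxi)],
\end{align*}
in which $F$ is smooth but possibly nonconvex and the distribution $D(\bx)$ is unknown.
Such problems arise when demand reacts to prices \citep{ray} or a population reacts to a predictor \citep{perdomo}.
Samples from $D(\bx)$ are obtained by deploying $\bx$, so a method is judged by the number of samples that it needs to reach $\E\|\nabla F(\hat\bx)\|^2\le\eps^2$.

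\citet{ht1} analyzed a one-point gradient estimator and the two-point estimator
\begin{align}
\frac{f(\bx+\mu\bu,\bxi^1)-f(\bx-\mu\bu,\bxi^2)}{2\mu}\,\bu,\qquad \bxi^1\sim D(\bx+\mu\bu),\quad \bxi^2\sim D(\bx-\mu\bu),\label{eq:old}
\end{align}
where $\bu$ is Gaussian.
Their main theorems give $O(d^{5/2}\eps^{-4})$ iterations and $O(d^{9/2}\eps^{-6})$ samples when the loss is Lipschitz and has bounded variance, and $D$ is Lipschitz in the Wasserstein-1 distance.
The best sample bound of which we are aware is now $O(d^2\eps^{-6})$ \citep{ht2,liu26}.

These results have two limitations.
First, they give no guarantee for losses of infinite variance, such as revenues under sufficiently heavy-tailed demand.
Second, the sharper results treat the loss as a noisy black box.
They do not use the fact that nearby decisions induce nearby distributions, and so they leave open what this structure is worth.

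We address both limitations together.
We assume a central moment of order $p\in[1,2]$ and Lipschitz continuity in the Wasserstein distance of order $r\in[1,\infty]$.
The setting of \citet{ht1} is the case $(p,r)=(2,1)$.
Our method changes \eqref{eq:old} in two ways.
First, it evaluates the objective by trimmed means.
Trimming creates a bias, but only the \emph{gradient} of the bias harms a gradient estimator, and for $r>1$ this gradient can be small even when the bias is large.
Second, when the Wasserstein condition is too weak for this purpose, the method moves the center and the width of the Gaussian perturbation to a place where the smoothed bias is flat.

Table~\ref{tab} shows the main cases of the resulting complexity. Throughout, we write
\[
q:=\frac p{p-1},\qquad r':=\frac r{r-1}.
\]

\begin{table}[h]
\centering
\caption{Dependence of the sample complexity on $d$ and $\eps$. The lower bounds hold for $d\ge\eps^{-\gamma}$ with any fixed $\gamma>0$. In the last row, the upper bound has an extra factor $\log^7(2d)$ if $p=4/3$.}\label{tab}
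\begin{tabular}{llll}\toprule
&Moment&Wasserstein order&Samples\\\midrule
\citet{ht1}&$p=2$&$r=1$&$O(d^{9/2}\eps^{-6})$\\
\citet{ht2}&$p=2$&not used&$O(d^2\eps^{-6})$\\
\citet{liu26}&$p=2$&not used&$O(d^2\eps^{-6})$\\\midrule
This paper&$1\le p\le2$&$r>1$, $r'\le2q$&$\Theta(d^2\eps^{-6-r'(2-p)/p})$\\
&$p=1$&$r=2$&$\Theta(d^2\eps^{-8})$\\
&$p=1$&$r=\infty$&$\Theta(d^2\eps^{-7})$\\
&$1<p\le2$&$r=1$&$\Theta(d^{\max\{2,q/2\}}\eps^{-2-2q})$\\\bottomrule
\end{tabular}
\end{table}

The paper makes two contributions.
\begin{itemize}
\item We extend the convergence theorem of \citet{ht1} to all $(p,r)\ne(1,1)$ (Theorem~\ref{thm:up}).
For $p=2$, we recover the known bound $O(d^2\eps^{-6})$ and do not improve it.
For $p<2$ and $r'<2q$, our exponent of $1/\eps$ is strictly smaller than any method can guarantee from the moment bound alone.
\item We prove that the bound is optimal jointly in the dimension, the accuracy, the noise level, the smoothness, the initial gap, and the sensitivity (Theorem~\ref{thm:low}).
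The lower bound applies even to methods that know $f$ and observe $\bxi$.
\end{itemize}

\paragraph{Notation.}
Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $[M]:=\{1,\dots,M\}$.
We write $a_+:=\max\{a,0\}$ and $\|X\|_{L^a}:=(\E|X|^a)^{1/a}$.
The vector $\bu$ always follows $\mathcal N(0,I_d)$.
We use the conventions $1/\infty=0$ and $a^\infty=\infty$ for $a\ge1$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
They are absolute in Lemmas~\ref{lem:trim}--\ref{lem:grad}.
Elsewhere they may depend on $p$, $r$, and the integer $k$ of Theorem~\ref{thm:low}.

\section{Related Work}
\subsection{Zeroth-order Methods}
Gaussian smoothing \citep{nesterov} is a standard way to estimate gradients from function values.
For (P), the dimension factor $d^{9/2}$ of \citet{ht1} was lowered to $d^4$ by \citet{guided} and to $d^2$ by \citet{ht2}.
\citet{liu26} and \citet{chayti} obtained $O(d^2\eps^{-6})$ with a constant number of queries per update, and the former asked for lower bounds.
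\citet{du} studied a trust-region method.
The sample bounds in these studies require at least two moments.

Heavy-tailed zeroth-order optimization has been studied for decision-independent distributions \citep{kornilov,bakkali,liuluo}.
There, a single sample can be evaluated at two points, which cancels much of the noise.
This device is unavailable in (P).

\subsection{Other Work Related to Our Analysis}
\paragraph{Uses of Wasserstein sensitivity \citep{perdomo,jagadeesan}.}
Sensitivity of order one gives the convergence of retraining for strongly convex losses, and it allows samples to be reused at other decisions.
\citet{ht1} use it in the second way to set their variance reduction parameter.
We use it to bound the Lipschitz constant of the bias of a trimmed mean.
The trimmed mean itself is classical; see \citet{lugosi}.

\paragraph{Heavy-tailed bandits \citep{bubeck,tajdini}.}
Estimating one gradient resembles a linear bandit problem on a ball.
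Translated into sample sizes, the upper and lower regret bounds of \citet{tajdini} have the dimension factors $d^{1+q/2}$ and $d^2$.
The idea of hiding the mean in rare large observations, which our lower bound uses, is standard in this literature.

\paragraph{Moving Gaussian measures and multilevel estimators \citep{eldan,iwakiri,giles}.}
Our inner loop moves the center of a Gaussian and subtracts the variance of the move from its width.
This is a discrete form of the heat-flow martingale behind stochastic localization \citep{eldan}.
Shrinking widths also appear in Gaussian homotopy \citep{iwakiri}, and differences between consecutive accuracy levels are the basis of multilevel Monte Carlo \citep{giles}.
We use these tools to find a stationary point of the bias.

\paragraph{Lower bounds \citep{carmon,arjevani,shamir}.}
From \citet{carmon} and \citet{arjevani}, we borrow chains of hidden random directions and the soft projection of queries.
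The factor $d^2$ for noisy function values is known in convex problems \citep{shamir}.
Our construction forces this factor to be paid at every link of the chain.

\section{Preliminaries}
\subsection{Problem Definition}
A method for (P) starts from $\bx_0$ with $F(\bx_0)-\inf F\le\Delta$.
It chooses decisions adaptively and receives a fresh sample from $D(\bx)$ for each chosen $\bx$.
The map $D$ is a probability kernel that does not change over time.
The sample complexity is the largest number of samples that the method may draw before it outputs $\hat\bx$.

\subsection{Assumptions}
Fix $p\in[1,2]$ and $r\in[1,\infty]$ with $(p,r)\neq(1,1)$.
\begin{assumption}\label{a1}
For all $\bx$, we have $\E_{\bxi\sim D(\bx)}|f(\bx,\bxi)-F(\bx)|^p\le\sigma^p$.
\end{assumption}
\begin{assumption}\label{a2}
For all $\bx,\bx'$, we have $\mathcal W_r(D(\bx),D(\bx'))\le\alpha\|\bx-\bx'\|$, where $\mathcal W_r$ is the infimum of the $L^r$ norm of $\|\bxi-\bxi'\|$ over all couplings.
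\end{assumption}
\begin{assumption}\label{a3}
The loss satisfies $|f(\bx,\bxi)-f(\bx',\bxi')|\le L_{\bx}\|\bx-\bx'\|+L_{\bxi}\|\bxi-\bxi'\|$.
\end{assumption}
\begin{assumption}\label{a4}
The gradient $\nabla F$ is $H$-Lipschitz.
\end{assumption}
For $(p,r)=(2,1)$, these are the four assumptions of \citet{ht1}.
Lowering $p$ weakens Assumption~\ref{a1}, and raising $r$ strengthens Assumption~\ref{a2}.
Common response models satisfy Assumption~\ref{a2} with $r>1$.
Indeed, suppose that $\bxi=\Phi(\bx,\bm\eta)$, where the law of $\bm\eta$ is fixed and $\Phi(\cdot,\bm\eta)$ is $\ell(\bm\eta)$-Lipschitz.
Coupling through $\bm\eta$ gives $\alpha=\|\ell(\bm\eta)\|_{L^r}$.
In particular, the location model $\bxi=\bm\eta+A\bx$ of \citet{ray} allows $r=\infty$, however heavy the tails of $\bm\eta$ are.
We put $L:=L_{\bx}+\alpha L_{\bxi}$.

\subsection{Cost of One Gradient Estimate}
Both of our theorems are stated in terms of the following quantity.
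\begin{definition}
For $\Lambda,W\ge1$, let
\begin{align}
\cC(\Lambda,W):=\max_{1\le m\le\min\{W,(\sqrt d\Lambda)^q\}}\ d^2m\,\min\bigl\{\Lambda^2m^{-2/q},\,\Lambda^4m^{-4/q}\bigr\}.\label{eq:C}
\end{align}
We write $\cC$ for its value at $\Lambda:=\sigma H/\eps^2$ and $W:=(L/\eps)^{r'}$.
\end{definition}
The maximand equals $d^2\Lambda^2m^{2/p-1}$ for $m\le\Lambda^q$ and $d^2\Lambda^4m^{4/p-3}$ for $m\ge\Lambda^q$. Hence
\begin{align}
\cC(\Lambda,W)=\begin{cases}
d^2\Lambda^2W^{2/p-1},&W\le\Lambda^q,\\
d^2\Lambda^q,&W>\Lambda^q,\ p\ge4/3,\\
d^2\Lambda^4W^{4/p-3},&\Lambda^q<W\le(\sqrt d\Lambda)^q,\ p<4/3,\\
d^{q/2}\Lambda^q,&W>(\sqrt d\Lambda)^q,\ p<4/3.
\end{cases}\label{eq:cases}
\end{align}
This is a continuous, piecewise monomial function.
Thus, changing $\Lambda$ and $W$ by constant factors changes it by at most a constant factor.
For $r>4/3$ and small $\eps$, the first case always applies.

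\section{Proposed Method with Trimmed Gradient Estimator}\label{sec:up}
\subsection{Trimmed Gradient Estimator}
Given $m\ge9$ independent losses at $\bx$, their \emph{trimmed mean} $\hat F(\bx)$ is the average that remains after the four largest and the four smallest are discarded.
\begin{lemma}\label{lem:trim}
Under Assumptions~\ref{a1}--\ref{a3}, we have $\|\hat F(\bx)-F(\bx)\|_{L^4}\le135\,\sigma m^{-1/q}$ for all $\bx$.
Moreover, the bias $\bx\mapsto\E\hat F(\bx)-F(\bx)$ is $16Lm^{-1/r'}$-Lipschitz.
\end{lemma}
When $p=1$, the first bound does not decrease with $m$, but the second one does.

We use trimmed means at several levels of accuracy.
Let $\kappa>0$ be a target error for the gradient, with $\kappa\le L$ and $2\kappa^2\le\sigma H$. Set
\begin{align*}
\mu:=\frac{\kappa}{H\sqrt d},\quad \bar\Lambda:=\frac{\sigma H}{\kappa^2},\quad \bar W:=\Bigl(\frac L\kappa\Bigr)^{r'},\quad
m_0:=\min\{\bar W,(\sqrt d\bar\Lambda)^q\},\quad b_0:=\sqrt d\bar\Lambda m_0^{-1/q}.
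\end{align*}
Let $J$ be the least nonnegative integer with $2^Jb_0\ge\sqrt d$.
For $j\in[J]$, put $b_j:=2^jb_0$ and $m_j:=2^{-jq}m_0$.
Note that $J=0$ if $\bar W\le\bar\Lambda^q$, and in particular if $p=1$.
These definitions give
\begin{align}
b_j=\frac{\sigma m_j^{-1/q}}{\mu\kappa}\ge1,\qquad m_j\ge1,\qquad\text{and}\qquad b_J<2\sqrt d\ \text{ if }J\ge1.\label{eq:b}
\end{align}
Let $\hat F_j$ be the trimmed mean of $\lceil m_j\rceil+8$ losses, drawn afresh at every call.

A \emph{smoothing state} is a pair $z=(\by,v)\in\R^d\times[0,\infty)$, with size $|z|:=(\|\by\|^2/d+v)^{1/2}$.
We write $0$ for the state $(\bm0,0)$.
Fix the current iterate $\bx$. For $|z|\le1/2$ and $s:=\sqrt{1-v}$, define
\begin{align*}
G_j(z,\bu):=\frac{\hat F_j(\bx+\mu(\by+s\bu))-\hat F_j(\bx+\mu(\by-s\bu))}{2s\mu\kappa}.
\end{align*}
Our gradient estimator is $\kappa G_j(z,\bu)\bu$.
To describe its mean, we introduce the rescaled objective and bias
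\[
\phi(\by):=\frac{F(\bx+\mu\by)}{\mu\kappa},\qquad R_j(\by):=\frac{\E\hat F_j(\bx+\mu\by)-F(\bx+\mu\by)}{\mu\kappa},
\]
and the vectors
\[
\bth:=\nabla F(\bx)/\kappa,\qquad \bh(z):=\E\nabla\phi(\by+s\bu),\qquad \be_j(z):=\E[R_j(\by+s\bu)\bu]/s.
\]
\begin{lemma}\label{lem:est}
Under Assumptions~\ref{a1}--\ref{a4}, the following hold for $|z|\le1/2$ and $0\le j\le J$.
\begin{itemize}
\item[(a)] $\E[G_j(z,\bu)\bu]=\bh(z)+\be_j(z)$, $\ \|\bh(0)-\bth\|\le1$, and $\|\bh(z)-\bh(0)\|\le|z|$.
\item[(b)] $\|G_j(z,\bu)-\langle\bth,\bu\rangle\|_{L^4}\le Cb_j$.
\item[(c)] $\sup|R_j|\le135b_j$ and $\|\be_0(0)\|\le135$.
\end{itemize}
\end{lemma}

\paragraph{Discussion.}
By (a) and (c), level $0$ with state $0$ estimates $\nabla F(\bx)$ with bias $O(\kappa)$.
This is all that we need when $J=0$.
When $J\ge1$, level $0$ is too expensive for estimating all $d$ coordinates, while the cheap level $J$ may have $\|\be_J(0)\|$ of order $\sqrt d$.
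We therefore look for a state at which $\be_J$ is bounded.

\subsection{Setting of the Smoothing State}
The vector $\be_j(z)$ is the gradient of a smoothed version of the bounded function $R_j$, so gradient descent on that function should make it small.
We cannot observe $R_j$.
However, once level $j-1$ has a good state, the difference between the two levels estimates $\be_j(z)$.
Algorithm~\ref{alg:state} descends along this difference, with the parameters
\begin{align*}
t_j:=\frac12\max\Bigl\{\frac1{(j+1)^2},\frac1{(J-j+1)^2},\frac1{J+1}\Bigr\},\qquad \lambda_j:=\frac{t_j^4}{b_j^3},\qquad n_j:=\Bigl\lceil\frac{b_j^4}{t_j^6}\Bigr\rceil.
\end{align*}
When the center moves by $a\bu$, the variance of the smoothing is reduced by $a^2$.
This cancels the Laplacian term that would otherwise make the number of steps grow with $d$.

\begin{algorithm}[ht]
\caption{Computation of the smoothing state $z_j$}\label{alg:state}
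\begin{algorithmic}[1]
\Require $\bx$, a level $j\in[J]$, and a state $z_{j-1}$ with $|z_{j-1}|\le t_{j-1}$.
\State $z^0\gets0$
\For{$i=0,\dots,n_j-1$}
\State Draw $\bu$ and set $a\gets\lambda_j\bigl(G_j(z^i,\bu)-G_{j-1}(z_{j-1},\bu)\bigr)$
\State $\tilde z\gets(\by-a\bu,\ v+a^2)$, where $z^i=(\by,v)$
\State $z^{i+1}\gets\tilde z$ if $|\tilde z|\le t_j$, and $z^{i+1}\gets0$ otherwise
\EndFor
\State \Return $z_j$, drawn uniformly from $z^0,\dots,z^{n_j-1}$
\end{algorithmic}
\end{algorithm}

The next lemma shows that level $j$ inherits the small bias of level $j-1$, up to errors that are summable over $j$.
\begin{lemma}\label{lem:state}
Under Assumptions~\ref{a1}--\ref{a4}, the output of Algorithm~\ref{alg:state} satisfies $|z_j|\le t_j$ and
\[
\bigl(\E[\|\be_j(z_j)\|^2\mid z_{j-1}]\bigr)^{1/2}\le\|\be_{j-1}(z_{j-1})\|+C\Bigl(t_{j-1}+t_j+\frac{b_j}{t_j\sqrt d}\Bigr).
\]
\end{lemma}

\subsection{Proposed Method and Theoretical Results}
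Algorithm~\ref{alg:main} passes through the levels at each iterate and then estimates the gradient at the cheapest one.

\begin{algorithm}[ht]
\caption{Zeroth-order method with the trimmed gradient estimator}\label{alg:main}
\begin{algorithmic}[1]
\Require $\bx_0$, $\kappa$, $T$, and the constants $p,r,\sigma,L,H$.
\For{$t=0,\dots,T-1$}
\State Set $\bx\gets\bx_t$ and $z_0\gets0$, and compute $z_1,\dots,z_J$ by Algorithm~\ref{alg:state}
\State $\bg_t\gets$ the average of $\lceil12db_J^2\rceil$ independent copies of $\kappa G_J(z_J,\bu)\bu$
\State $\bx_{t+1}\gets\bx_t-\bg_t/H$
\EndFor
\State \Return $\hat\bx$, drawn uniformly from $\bx_0,\dots,\bx_{T-1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grad}
There is an absolute constant $C_*\ge1$ such that, under Assumptions~\ref{a1}--\ref{a4},
\[
\E\bigl[\|\bg_t-\nabla F(\bx_t)\|^2\mid\bx_t\bigr]\le\tfrac12\|\nabla F(\bx_t)\|^2+C_*\kappa^2.
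\]
\end{lemma}

Our convergence theorem follows from this lemma.
\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $\eps^2\le\min\{\sigma H,H\Delta,L^2\}$.
Run Algorithm~\ref{alg:main} with $\kappa:=\eps/(2\sqrt{C_*})$ and $T:=\lceil8H\Delta/\eps^2\rceil$.
Then $\E\|\nabla F(\hat\bx)\|^2\le\eps^2$, and the sample complexity is at most
\[
C\,\frac{H\Delta}{\eps^2}\,\cC,
\]
where $C$ depends only on $p$ and $r$.
The one exception is the case $p=4/3$ and $W>\Lambda^q$, in which the bound is multiplied by $\log^7(2d)$.
\end{theorem}

\paragraph{Remark 1.}
In the first case of \eqref{eq:cases}, the bound is
\[
O\Bigl(\frac{d^2\sigma^2H^3\Delta}{\eps^6}\Bigl(\frac L\eps\Bigr)^{r'(2-p)/p}\Bigr).
\]
For example, let $p=6/5$.
The complexity is $O(d^3\eps^{-14})$ for $r=1$, $O(d^2\eps^{-22/3})$ for $r=2$, and $O(d^2\eps^{-20/3})$ for $r=\infty$.

\paragraph{Remark 2.}
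The method needs only loss values, and it updates the iterate $O(\eps^{-2})$ times.
If $J\ge1$, each update is preceded by $\sum_jn_j=O(d^2)$ inner steps.
These steps matter: for $r=1$, using level $0$ alone would cost $d^{1+q/2}\Lambda^q$ samples per update instead of $d^{\max\{2,q/2\}}\Lambda^q$.

\section{Lower Bound on the Sample Complexity}\label{sec:low}
Symbols introduced in this section are independent of those introduced in Section~\ref{sec:up}.

\subsection{Hard Objective Function}
We fix the following functions.
\begin{itemize}
\item $\rho(\by):=\by/\sqrt{1+\|\by\|^2}$ and $\Pi(\by):=\int_0^{\|\by\|}\min\{(t-2)_+,1\}\,dt$, in any dimension.
\item $\psi(a):=1$ for $a\le\frac14$, $\psi(a):=\cos^2(2\pi(a-\frac14))$ on $[\frac14,\frac12]$, and $\psi(a):=0$ for $a\ge\frac12$. Its derivative $\psi'=-4\pi\sqrt{\psi(1-\psi)}$ is Lipschitz.
\item $\Gamma$ is smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. We put $K:=8(\sup|\Gamma'|+\int|\Gamma''|)\ge24$.
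\item $\chi:\R\to(0,1)$ is smooth, with $\chi'>0$ and $\chi(t)=\frac16+t$ on $[-\frac18,\frac12]$.
\end{itemize}
Let $k\ge1$, let $M$ be a positive multiple of $4$, and let $d=n+kMn'$.
We split $\bx$ into a block $\bx^0\in\R^n$ and blocks $\bx^{l,i}\in\R^{n'}$ for $l\in[k]$ and $i\in[M]$.
Put $\tau_l:=M^{(k-l)/2}$.

A \emph{node} is a word $\nu\in[M]^l$ with $0\le l\le k$, and a \emph{leaf} is a node of length $k$.
Each nonempty node has a hidden unit vector $\bom_\nu\in\R^{n'}$, and each leaf also has a hidden vector $\bth_\nu\in\R^n$.
For a leaf $\nu$, set
\[
c_\nu:=\langle\bth_\nu,\rho(\bx^0)\rangle,\qquad E_\nu:=\chi(c_\nu).
\]
For a node $\nu$ of length $l\ge1$ with last letter $i$, set
\[
a_\nu:=\langle\bom_\nu,\rho(\bx^{l,i}/\tau_l)\rangle,\qquad g_\nu:=E_\nu+\Gamma(E_\nu)(1+a_\nu).
\]
For a node $\nu$ that is not a leaf, set
\[
S_{\nu,i}:=\sum_{j\le i}\psi(a_{\nu j}),\quad w_{\nu i}:=\Gamma(S_{\nu,i})-\Gamma(S_{\nu,i-1}),\quad
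E_\nu:=1-\frac{S_{\nu,M}}M+\frac1{KM}\sum_{i=1}^Mw_{\nu i}g_{\nu i}.
\]
The weights $w_{\nu i}$ are nonnegative with sum at most one, so $E_\nu\in[0,2]$ and $g_\nu\in[0,4]$ by induction.
For a leaf $\nu$, let $\bar w_\nu$ be the product of $w_\eta/K$ over the nonempty prefixes $\eta$ of $\nu$.
Then $\sum_\nu\bar w_\nu\le1$. The objective is
\[
F_0(\bx):=-M^kE_\emptyset+\Pi(\bx^0)+\sum_{l,i}\tau_l^2\,\Pi(\bx^{l,i}/\tau_l).
\]
Informally, aligning $\bx^0$ with $\bth_\nu$ reveals $\bom_\nu$, and moving along $\bom_\nu$ passes the weight to the next leaf.
The tree lets $M^k$ leaves share only $kM$ small blocks.

\begin{lemma}\label{lem:fun}
Suppose that $1\le\|\bth_\nu\|\le2$ for all leaves.
\begin{itemize}
\item[(a)] $F_0(\bm0)-\inf F_0\le2M^k$, $\nabla F_0$ is $C$-Lipschitz, and $\|\nabla F_0\|\le CM^{k/2}$.
Moreover, $\sum_\nu|\bar w_\nu(\bx)-\bar w_\nu(\bx')|\le C\|\bx-\bx'\|$.
\item[(b)] If $E_\emptyset(\bx)<2/3$, then $\|\nabla F_0(\bx)\|\ge c$.
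\end{itemize}
\end{lemma}

\subsection{Hard Distribution Map}
Let $\Lambda_0,m\ge1$, and put $s:=\Lambda_0m^{-1/q}$ and $\delta:=\min\{s,1\}/8$.
Let $V$ be uniform on $[0,1]$, and let $\zeta$ be an independent standard normal variable. Define
\[
P(t):=\min\bigl\{1,\ m^{-1}e^{(|t|/\delta-1)_+}\bigr\},\qquad Z(t):=\int_0^t\frac{\one\{V\le P(t')\}}{P(t')}\,dt'.
\]
A sample at $\bx$ is the following scalar, with $(V,\zeta)$ drawn afresh for each query:
\begin{align}
\xi_0(\bx):=F_0(\bx)+\sum_{\text{leaves }\nu}\bar w_\nu\bigl(c_\nu-Z(c_\nu)\bigr)+ms\,\one\{V\le1/m\}\,\zeta.\label{eq:xi}
\end{align}
Thus a small signal $c_\nu$ is visible in only one sample out of $m$ on average, and there it is masked by Gaussian noise.
\begin{lemma}\label{lem:dist}
Suppose that $1\le\|\bth_\nu\|\le2$ for all leaves. Then $\E\xi_0(\bx)=F_0(\bx)$ and $\|\xi_0(\bx)-F_0(\bx)\|_{L^p}\le C\Lambda_0$.
If the same $(V,\zeta)$ is used at $\bx$ and $\bx'$, then
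\[
\|\xi_0(\bx)-\xi_0(\bx')\|_{L^r}\le C(M^{k/2}+m^{1/r'})\|\bx-\bx'\|.
\]
\end{lemma}

\subsection{Theoretical Results}
We draw the hidden vectors independently, with $\bom_\nu$ uniform on the unit sphere and $\bth_\nu\sim\mathcal N(0,\frac2nI_n)$.
\begin{lemma}\label{lem:info}
There are constants $c_1,C_1>0$ with the following property.
Let $N_0:=\lfloor c_1n^2\delta^2s^2m\rfloor\ge1$, $n\delta^2\ge1/128$, and $\min\{n,n'\}\ge C_1\log(MN_0)$.
Suppose that a method draws $N$ samples \eqref{eq:xi}, where $N+1\le(M/4)^kN_0/2$.
Then, with probability at least $1/4$, all leaves satisfy $1\le\|\bth_\nu\|\le2$ and the output satisfies $E_\emptyset(\hat\bx)\le1/4$.
\end{lemma}

Rescaling this instance gives the lower bound.
\begin{theorem}\label{thm:low}
For every integer $k\ge1$, there are $c,C>0$, depending only on $p$, $r$, and $k$, with the following property. Suppose that
\[
H\Delta\le L^2,\qquad \eps^2\le cH\min\{\sigma,\Delta\},\qquad d\ge C(H\Delta/\eps^2)^{1/k}\log(2\cC).
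\]
For every randomized method with sample complexity at most $c\,(H\Delta/\eps^2)\,\cC$, there is an instance of {\rm(P)} on which $\E\|\nabla F(\hat\bx)\|^2>\eps^2$.
The instance has $f(\bx,\xi)=\xi$ and $F(\bx_0)-\inf F\le\Delta$, and it satisfies Assumptions~\ref{a1}--\ref{a4} with $L_{\bx}=0$, $L_{\bxi}=1$, and $\alpha=L$.
\end{theorem}

\paragraph{Remark 3.}
Fix $\sigma,H,\Delta,L$, and $\gamma>0$.
For $k>2/\gamma$, the dimension condition holds whenever $d\ge\eps^{-\gamma}$ and $\eps$ is small.
If $H\Delta>L^2$, the theorem applies with $L^2/H$ in place of $\Delta$, which leaves the dependence on $d$ and $\eps$ unchanged.
Since $\gamma$ is arbitrary, no bound that is polynomial in $d$ can have a smaller exponent of $1/\eps$ than
\[
6+\frac{2-p}p\min\{r',2q\}.
\]
For $p=1$, this exponent diverges as $r\downarrow1$.
Because $\mathcal W_1\le\mathcal W_r$, the excluded case $p=r=1$ has no bound that is polynomial in $d$ and $1/\eps$.

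\section{Conclusion}
We determined the sample complexity of (P) in terms of the moment order of the loss and the Wasserstein order of the distribution map.
Sensitivity of any order above one makes a first moment sufficient, and the dimension factor then remains $d^2$.

Several questions remain.
Our lower bound does not cover a fixed dimension with $\eps\to0$, and a polylogarithmic gap is left at $p=4/3$ when $W>\Lambda^q$.
The method needs the problem constants as inputs.
We have not optimized its numerical constants or tested it experimentally.
Finally, Algorithm~\ref{alg:state} relies on the bias being a fixed function of the decision, so time-varying distributions would require a different analysis.

\appendix
\section{Proofs}
\subsection{Technical lemmas}
We first collect standard facts.
\begin{techlemma}\label{t:facts}
\begin{itemize}
\item[(a)] \citep{villani} Let $Q,Q'$ be the quantile functions of two laws on $\R$, and let $V$ be uniform on $[0,1]$. The $\mathcal W_r$ distance between the laws is $\|Q(V)-Q'(V)\|_{L^r}$. (The case $r=\infty$ follows by a limit.)
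\item[(b)] \citep{bakry} If $\varphi$ is $C^1$ and both $\varphi$ and $\nabla\varphi$ have polynomial growth, then $\operatorname{Var}\varphi(\bu)\le\E\|\nabla\varphi(\bu)\|^2$.
\item[(c)] \citep{bakry} Let $\varphi=\sum_{l\ge0}\varphi_l$ be the orthogonal Hermite decomposition of a function in $L^2(\mathcal N(0,I_d))$, and let $\bu'$ be an independent copy of $\bu$. Then $\varphi_0=\E\varphi(\bu')$ and $\varphi_1(\bu)=\langle\E[\varphi(\bu')\bu'],\bu\rangle$. For $|\varrho|<1$,
\[
\E_{\bu'}\varphi\bigl(\varrho\bu+\sqrt{1-\varrho^2}\,\bu'\bigr)=\sum_{l\ge0}\varrho^l\varphi_l(\bu)\quad\text{in }L^2.
\]
\item[(d)] \citep{ball} If $\bom$ is uniform on the unit sphere of $\R^{n'}$ and $\|\by\|\le1$, then $\Pr(\langle\bom,\by\rangle>1/4)\le e^{-n'/32}$.
\end{itemize}
\end{techlemma}

The next lemma is a dimension-free expansion for one step of Algorithm~\ref{alg:state}.
\begin{techlemma}\label{t:step}
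Let $R$ be measurable with $|R|\le B$, and put $U(\by,v):=\E R(\by+\sqrt{1-v}\,\bu)$.
Fix $\by$ and $v\in[0,1/4]$, and let $s:=\sqrt{1-v}$ and $\be:=\E[R(\by+s\bu)\bu]/s$.
There is a function $Q\ge0$ with $\E Q(\bu)^2\le B^2$ such that, for almost every $\bu$,
\begin{align*}
U(\by-a\bu,v+a^2)&\le U(\by,v)-a\langle\be,\bu\rangle+3a^2Q(\bu)&&\text{for all }|a|\le1/2,\\
|a\langle\be,\bu\rangle|&\le3a^2Q(\bu)&&\text{for all }|a|>1/2.
\end{align*}
\end{techlemma}
\begin{proof}
Apply Lemma~\ref{t:facts}(c) to $\varphi(\bu):=R(\by+s\bu)$, and let $Q^2:=\sum_{l\ge1}\varphi_l^2$.
By orthogonality, $\E Q^2\le B^2$.
With $\varrho:=-a/s$, we obtain
\[
U(\by-a\bu,v+a^2)=\sum_{l\ge0}\varrho^l\varphi_l(\bu).
\]
For almost every $\bu$, we have $Q(\bu)<\infty$ and this identity holds for all rational $\varrho\in(-1,1)$.
Both sides are continuous in $\varrho$, so it holds for all $\varrho\in(-1,1)$.
The first two terms are $U(\by,v)$ and $-a\langle\be,\bu\rangle$.

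If $|a|\le1/2$, then $\varrho^2\le4a^2/3\le1/3$.
By the Cauchy--Schwarz inequality, the remaining terms sum to at most $\varrho^2(1-\varrho^2)^{-1/2}Q\le3a^2Q$.
If $|a|>1/2$, then $|a\langle\be,\bu\rangle|=|a\varphi_1(\bu)|/s\le2a^2Q/s\le3a^2Q$.
\end{proof}

The last lemma is used in the lower bound.
\begin{techlemma}\label{t:push}
Let $\|\bth\|\ge1$, $A\ge0$, and $\langle\bth,\rho(\by)\rangle\le1/2$. Then
\[
\bigl\|\nabla\Pi(\by)-A\nabla\langle\bth,\rho(\by)\rangle\bigr\|\ge\min\{A,1\}/64.
\]
\end{techlemma}
\begin{proof}
Let $t:=\|\by\|$ and $\bw:=\nabla\langle\bth,\rho(\by)\rangle$, and let $X$ be the norm in the statement.
The Jacobian of $\rho$ has the eigenvalue $(1+t^2)^{-3/2}$ in the radial direction and $(1+t^2)^{-1/2}$ in the tangential directions.
The vector $\nabla\Pi$ is radial and points outward.

We claim that $X\ge A\|\bw\|/2$.
This is clear if $t\le2$, where $\nabla\Pi=\bm0$.
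It is also clear if the radial component of $\bth$ is nonpositive, since then $\langle\nabla\Pi,-A\bw\rangle\ge0$.
In the remaining case, this component lies in $(0,\sqrt5/4]$, so the tangential part of $\bth$ is longer than its radial part.
The same then holds for $\bw$, and the tangential part alone gives the claim.

If $t\le3$, we conclude from $\|\bw\|\ge10^{-3/2}\ge1/32$.
If $t>3$, then $1=\|\nabla\Pi\|\le X+A\|\bw\|\le3X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trim}}
\begin{proof}
Let $Y_1,\dots,Y_m$ be the losses minus $F(\bx)$.
Put $\tau:=\sigma m^{1/p}$, and let $\bar Y_i$ be $Y_i$ clipped to $[-\tau,\tau]$. Then
\[
\sum_{\rm kept}Y_i=\sum_{i=1}^m\bar Y_i-\sum_{\rm discarded}\bar Y_i+\sum_{\rm kept}(Y_i-\bar Y_i).
\]
Since $\E Y_i=0$, we have $m|\E\bar Y_i|\le m\sigma^p\tau^{1-p}=\tau$.
Also, $m\E\bar Y_i^2\le m\sigma^p\tau^{2-p}=\tau^2$.
The fourth central moment of the first sum is therefore at most $4\tau^4+3\tau^4$, and its $L^4$ norm is at most $3\tau$.
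The second sum is at most $8\tau$ in absolute value.

For the third sum, let $N_t:=\#\{i:|Y_i|>t\}$.
At most $(N_t-4)_+$ kept values exceed $t$ in absolute value, so the sum is bounded by $\int_\tau^\infty(N_t-4)_+\,dt$.
For $t\ge\tau$,
\[
\E(N_t-4)_+^4\le\E[N_t(N_t-1)\cdots(N_t-4)]\le\bigl(m\Pr(|Y_1|>t)\bigr)^5\le(\tau/t)^5.
\]
By Minkowski's inequality, the third sum has $L^4$ norm at most $\int_\tau^\infty(\tau/t)^{5/4}dt=4\tau$.
Dividing the total $15\tau$ by $m-8\ge m/9$ proves the first claim.

By Assumptions~\ref{a2} and~\ref{a3}, the laws of the loss at $\bx$ and $\bx'$ are within $L\|\bx-\bx'\|$ in $\mathcal W_r$.
Generate the two batches from the same uniform variables through their quantile functions.
By Lemma~\ref{t:facts}(a), the differences $X_i$ of the paired losses satisfy $\|X_i\|_{L^r}\le L\|\bx-\bx'\|$.
Both batches are ordered as the uniform variables are, so we may discard the same indices in both.
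The full sample mean is unbiased.
Hence the difference of the biases is the expectation of
\[
\frac1{m-8}\sum_{\rm kept}X_i-\frac1m\sum_{i=1}^mX_i=\frac8m\Bigl(\frac1{m-8}\sum_{\rm kept}X_i-\frac18\sum_{\rm discarded}X_i\Bigr).
\]
This is at most $(16/m)\max_i|X_i|$ in absolute value, and $\E\max_i|X_i|\le m^{1/r}L\|\bx-\bx'\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}
\begin{proof}
We have $\nabla\phi(\bm0)=\bth$, and $\nabla\phi$ is Lipschitz with constant $H\mu/\kappa=d^{-1/2}$.

(a) By symmetry, $\E[G_j\bu]=\E[(\phi+R_j)(\by+s\bu)\bu]/s$.
Gaussian integration by parts shows that this equals $\bh(z)+\be_j(z)$.
Next, $\|\bh(0)-\bth\|\le\E\|\bu\|/\sqrt d\le1$.
Since $(1-s)^2\le v$,
\[
\|\bh(z)-\bh(0)\|\le d^{-1/2}\,\E\|\by-(1-s)\bu\|\le\bigl(\|\by\|^2/d+(1-s)^2\bigr)^{1/2}\le|z|.
\]

(b) Let $\varphi(\bu):=(\phi(\by+s\bu)-\phi(\by-s\bu))/(2s)-\langle\bth,\bu\rangle$.
By Lemma~\ref{lem:trim} and \eqref{eq:b}, $G_j-\langle\bth,\bu\rangle$ differs from $\varphi(\bu)$ by at most $135b_j/s$ in $L^4$.
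The function $\varphi$ is odd, and $\|\nabla\varphi(\bu)\|\le(\|\by\|+\|\bu\|)/\sqrt d$, so $\|\nabla\varphi\|_{L^4}\le C$.
Applying Lemma~\ref{t:facts}(b) to $\varphi^2$ and to $\varphi$ gives
\[
\|\varphi\|_{L^4}^4=\operatorname{Var}(\varphi^2)+(\E\varphi^2)^2\le5\|\varphi\|_{L^4}^2\|\nabla\varphi\|_{L^4}^2.
\]
Thus $\|\varphi\|_{L^4}\le C\le Cb_j$.

(c) The bound on $R_j$ follows from Lemma~\ref{lem:trim} and \eqref{eq:b}.
If $b_0=1$, then $\langle\be_0(0),\bw\rangle\le135\,\E|\langle\bu,\bw\rangle|\le135$ for every unit vector $\bw$.
Otherwise $m_0=\bar W$, and $R_0$ is Lipschitz with constant $16Lm_0^{-1/r'}/\kappa=16$.
Since $\be_0(0)$ is the gradient of $\by\mapsto\E R_0(\by+\bu)$ at the origin, its norm is at most $16$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:state}}
\begin{proof}
The bound $|z_j|\le t_j$ holds by construction.
Condition on $z_{j-1}$, and drop the index $j$ from $t_j,b_j,\lambda_j,n_j$.
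Let $B:=135b$, and let $U$ be as in Lemma~\ref{t:step} for $R=R_j$.
We use the potential
\[
\Psi(z):=U(z)+2B|z|^2/t^2.
\]
Consider a step from $z=z^i$, and put $\be:=\be_j(z)$. We claim that, almost surely,
\begin{align}
\Psi(z^{i+1})\le U(z)-a\langle\be,\bu\rangle+3a^2Q(\bu)+2B|\tilde z|^2/t^2.\label{eq:pot}
\end{align}
If the step is accepted, then $|a|\le t\le1/2$, and \eqref{eq:pot} is the first inequality of Lemma~\ref{t:step}.
Otherwise, $\Psi(z^{i+1})=U(0)\le B$ and the last term of \eqref{eq:pot} exceeds $2B$.
The other three terms sum to at least $-B$, by the first inequality of Lemma~\ref{t:step} if $|a|\le1/2$ and by the second if $|a|>1/2$.
This proves \eqref{eq:pot}.

Let $\E_i$ denote expectation given the past, and put $\bw:=\E_i[a\bu]/\lambda$.
By Lemma~\ref{lem:est}(a),
\[
\|\bw-\be\|\le\eta:=\|\be_{j-1}(z_{j-1})\|+t_{j-1}+t.
\]
Both levels use the same $\bu$, so $\langle\bth,\bu\rangle$ cancels in $a$.
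Lemma~\ref{lem:est}(b) then gives $(\E_ia^4)^{1/2}\le C\lambda^2b^2$.
Moreover,
\[
|\tilde z|^2=|z|^2-2a\langle\by,\bu\rangle/d+a^2(1+\|\bu\|^2/d),\qquad \|\by\|\le t\sqrt d.
\]
Put $\gamma:=4B/(t\sqrt d)$.
Taking expectations in \eqref{eq:pot} and applying the Cauchy--Schwarz inequality to the terms containing $a^2$, we get
\begin{align*}
\E_i\Psi(z^{i+1})-\Psi(z^i)&\le-\lambda\langle\be,\bw\rangle+\lambda\gamma\|\bw\|+C\lambda^2b^3/t^2\\
&\le-\lambda\bigl(\|\be\|^2-(\eta+\gamma)\|\be\|-\gamma\eta-Ct^2\bigr).
\end{align*}
Sum over $i$, and use $\Psi(0)\le B$, $\Psi\ge-B$, and $n\lambda\ge b/t^2$.
For $X:=(\E\|\be_j(z_j)\|^2)^{1/2}$, this yields
\[
X^2\le(\eta+\gamma)X+\gamma\eta+C_0^2t^2
\]
with an absolute constant $C_0$.
If $X>\eta+2\gamma+C_0t$, then $X(X-\eta-\gamma)>(\eta+C_0t)(\gamma+C_0t)\ge\gamma\eta+C_0^2t^2$, a contradiction.
Hence $X\le\eta+2\gamma+C_0t$, as required.
\end{proof}

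\subsection{Proof of Lemma~\ref{lem:grad}}
\begin{proof}
Condition on $\bx_t=\bx$.
The definition of $t_j$ and \eqref{eq:b} give
\[
\sum_{j=0}^Jt_j\le C,\qquad\sum_{j=1}^J\frac{b_j}{t_j\sqrt d}\le4\sum_{j=1}^J2^{j-J}(J-j+1)^2\le C.
\]
Lemma~\ref{lem:est}(c), Lemma~\ref{lem:state}, and Minkowski's inequality therefore imply $\E\|\be_J(z_J)\|^2\le C$.
Given $z_J$, Lemma~\ref{lem:est}(a) shows that the mean of $\bg_t/\kappa$ is within $3/2+\|\be_J(z_J)\|$ of $\bth$.
By Lemma~\ref{lem:est}(b),
\[
\E[\|G_J(z_J,\bu)\bu\|^2\mid z_J]\le2\E[\langle\bth,\bu\rangle^2\|\bu\|^2]+Cdb_J^2\le6d\|\bth\|^2+Cdb_J^2.
\]
Since $b_J\ge1$, the conditional variance of $\bg_t/\kappa$ is at most $\|\bth\|^2/2+C$.
Adding the squared bias and multiplying by $\kappa^2$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
\begin{proof}
The conditions on $\eps$ ensure $\kappa\le L$ and $2\kappa^2\le\sigma H$. By Assumption~\ref{a4},
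\[
F(\bx_{t+1})\le F(\bx_t)-\frac{\|\nabla F(\bx_t)\|^2}{2H}+\frac{\|\bg_t-\nabla F(\bx_t)\|^2}{2H}.
\]
Applying Lemma~\ref{lem:grad} and summing over $t$ gives
$\E\|\nabla F(\hat\bx)\|^2\le4H\Delta/T+2C_*\kappa^2\le\eps^2$.

It remains to count the samples in one iteration.
Let $\bar\cC:=\cC(\bar\Lambda,\bar W)\le C\cC$.
Each $m_j$ is feasible in the maximum \eqref{eq:C} defining $\bar\cC$, where it has the value $m_j\min\{db_j^2,b_j^4\}$.
One call of $\hat F_j$ uses at most $10m_j$ samples.
As $b_J\ge\sqrt d$, the final average costs at most $Cdb_J^2m_J\le C\bar\cC$.

Suppose that $J\ge1$.
Then $b_j<2\sqrt d$, so $b_j^4m_j\le4\bar\cC$ for $0\le j\le J$.
The calls of Algorithm~\ref{alg:state} cost at most $C\sum_jt_j^{-6}b_j^4m_j$, where
\[
b_j^4m_j=2^{(4-q)j}b_0^4m_0,\qquad t_j^{-6}\le64\min\{(j+1)^{12},(J-j+1)^{12},(J+1)^6\}.
\]
If $q>4$, the first entry of the minimum bounds the sum by $Cb_0^4m_0\le C\bar\cC$.
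If $q<4$, the second bounds it by $Cb_J^4m_J\le C\bar\cC$.
If $q=4$, the third bounds it by $C(J+1)^7\bar\cC$.
Finally, $2^{J-1}<\sqrt d/b_0\le\min\{\sqrt d,\bar W^{1/q}/\bar\Lambda\}$.
Hence $J+1\le C\log(2d)$ in all cases, and $J\le C$ if $W\le\Lambda^q$.
Multiplying by $T\le9H\Delta/\eps^2$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fun}}
\begin{proof}
(a) The gap bound follows from $E_\emptyset\in[0,2]$ and $\Pi\ge0=\Pi(\bm0)$.
Let dots denote derivatives along a line with unit direction.
All first derivatives are locally Lipschitz, and bounds on second derivatives are meant almost everywhere.
We show by downward induction on the length $l$ of $\nu$ that
\begin{align}
|\dot E_\nu|\le C/\tau_l,\qquad|\ddot E_\nu|\le C/\tau_l^2.\label{eq:ind}
\end{align}
The constant may grow in each of the $k$ steps.
For leaves, \eqref{eq:ind} holds because $\rho$ has bounded first and second derivatives and $\|\bth_\nu\|\le2$.

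Let $l<k$, and abbreviate $\tau:=\tau_{l+1}$, $\psi_j:=\psi(a_{\nu j})$, and $S_i:=S_{\nu,i}$.
Let $e_j$ be the norm of the block $(l+1,j)$ of the direction, so that $\sum_je_j^2\le1$. Then
\[
|\dot\psi_j|\le C\sqrt{\psi_j}\,e_j/\tau,\qquad|\ddot\psi_j|\le Ce_j^2/\tau^2,\qquad|\dot g_{\nu j}|\le C/\tau,\qquad|\ddot g_{\nu j}|\le C/\tau^2.
\]
Let $i^*$ be the first index with $S_i\ge2/3$, or $M$ if there is none.
For $i>i^*$, both derivatives of $w_{\nu i}$ vanish.
Since $S_{i^*}\le5/3$, the Cauchy--Schwarz inequality shows that the sequences $S_i$, $\tau\dot S_i$, and $\tau^2\ddot S_i$ have total variation at most $C$ on $0\le i\le i^*$.
They start at zero, so they are also bounded.
Consequently, the sequences
\[
\tau\,\Gamma'(S_i)\dot S_i\qquad\text{and}\qquad\tau^2\bigl(\Gamma''(S_i)\dot S_i^2+\Gamma'(S_i)\ddot S_i\bigr)
\]
have total variation at most $C$. This says that
\begin{align}
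\sum_i|\dot w_{\nu i}|\le C/\tau,\qquad\sum_i|\ddot w_{\nu i}|\le C/\tau^2.\label{eq:w}
\end{align}
We also have $|\dot S_M|\le C\sqrt M/\tau$ and $|\ddot S_M|\le C/\tau^2$.
Since $\tau_l=\sqrt M\tau$, the definition of $E_\nu$ now gives \eqref{eq:ind}.

At the root, \eqref{eq:ind} bounds the first two derivatives of $M^kE_\emptyset$ along every line by $CM^{k/2}$ and $C$.
The terms containing $\Pi$ act on separate blocks.
Their sum has a $1$-Lipschitz gradient of squared norm at most $1+kM^k$.
This proves the claims on $\nabla F_0$.
The product rule and \eqref{eq:w} give $\sum_\nu|\dot{\bar w}_\nu|\le C$, which proves the last claim.

(b) We descend from the root, maintaining a node $\nu$ such that $E_\nu<2/3$ and all nonempty prefixes of $\nu$ have weight one.
Let $l$ be its length, and hold the blocks $\bx^{l',i}$ with $1\le l'\le l$ fixed.
The siblings of these prefixes have weight zero, so $E_\emptyset$ depends on the remaining blocks only through $E_\nu$.
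Since $\partial g_\eta/\partial E_\eta\ge1$, we have $\partial E_\emptyset/\partial E_\nu\ge(KM)^{-l}$.

If $\nu$ is a leaf, then $c_\nu<1/2$.
Lemma~\ref{t:push}, applied to the block $\bx^0$ with $A\ge K^{-k}\min_{[-2,2]}\chi'$, proves the claim.

Otherwise, the derivative of $\sum_iw_{\nu i}g_{\nu i}$ with respect to $\psi_j$, with the $g_{\nu i}$ held fixed, is
\[
\Gamma'(S_j)g_{\nu j}+\sum_{i>j}\bigl(\Gamma'(S_i)-\Gamma'(S_{i-1})\bigr)g_{\nu i}.
\]
Its absolute value is at most $K/2$. As $\psi'\le0$, it follows that
\[
\frac{\partial E_\nu}{\partial a_{\nu j}}\ge\frac{A_j}{KM},\qquad A_j:=|\psi'(a_{\nu j})|+w_{\nu j}\Gamma(E_{\nu j}).
\]
Thus $M^k\,\partial E_\emptyset/\partial a_{\nu j}\ge K^{-k}\tau_{l+1}^2A_j$.
Lemma~\ref{t:push} at $\by=\bx^{l+1,j}/\tau_{l+1}$, together with $\tau_{l+1}\ge1$, gives
\begin{align}
\|\nabla_{\bx^{l+1,j}}F_0\|\ge c\min\{A_j,1\}\qquad\text{whenever }\psi_j>0.\label{eq:block}
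\end{align}
Since $E_\nu<2/3$, we have $S_M>M/3>2/3$. Let $i$ be the first index with $S_i\ge2/3$.

Suppose that $S_{i-1}>1/3$.
For $j<i$, we have $\psi_j<2/3$, and so $\min\{A_j,1\}^2\ge\psi_j$.
Summing the squares of \eqref{eq:block} gives $\|\nabla F_0\|^2\ge c^2/3$.

Suppose instead that $S_{i-1}\le1/3$.
Then $w_{\nu i}=1$ and $\psi_i>0$.
If $E_{\nu i}\ge2/3$, then $A_i\ge1$, and \eqref{eq:block} proves the claim.
If $E_{\nu i}<2/3$, we continue the descent at $\nu i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dist}}
\begin{proof}
We have $\E Z(t)=t$, which gives the mean.
For $a\in[1,\infty]$, the integrand of $Z$ at $t$ has $L^a$ norm $P(t)^{1/a-1}$.
Recall that $|c_\nu|\le2$.
If $p=1$, then $\|Z(c_\nu)\|_{L^1}\le2$. If $p>1$, then
\[
\|Z(c_\nu)\|_{L^p}\le\int_0^2\bigl(1+m^{1/q}e^{-(t/\delta-1)_+/q}\bigr)dt\le2+(1+q)\delta m^{1/q}\le C\Lambda_0.
\]
The last term of \eqref{eq:xi} has $L^p$ norm at most $sm^{1/q}=\Lambda_0$.
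Since $\sum_\nu\bar w_\nu\le1$, the moment bound follows.

Because $P\ge1/m$, the map $t\mapsto t-Z(t)$ is $2m^{1/r'}$-Lipschitz into $L^r$, and it vanishes at zero.
Each $c_\nu$ is bounded by $2$ and is $2$-Lipschitz in $\bx$.
By Lemma~\ref{lem:fun}(a), the sum in \eqref{eq:xi} is therefore $Cm^{1/r'}$-Lipschitz into $L^r$, and $F_0$ is $CM^{k/2}$-Lipschitz.
The last term of \eqref{eq:xi} does not depend on $\bx$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
We regard the output as query $N+1$ and let the method repeat it forever.
We analyze a modified run and then show that it usually agrees with the true run.

\emph{Step 1: the modified run.}
The run has one stage for each leaf $\nu\in[M/4]^k$, in lexicographic order.
During stage $\nu$, a nonempty node is \emph{passed} if it has a smaller letter than $\nu$ at the first position where they differ.
All other nonempty nodes, including the prefixes of $\nu$, are \emph{pending}.
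Queries are answered by \eqref{eq:xi} with $\psi(a_\eta)$ replaced by $1$ for every pending $\eta$.
A query raises an \emph{alarm} if
\[
|c_\nu|>1/8,\qquad\text{or}\qquad\delta<|c_\nu|\le1/8\ \text{ and }\ V\le P(c_\nu).
\]
The stage ends after its first alarm or after $N_0$ queries, whichever comes first.

Let $\eta$ be a proper prefix of $\nu$, and let $i\le M/4$ be the next letter of $\nu$.
The children $\eta i,\dots,\eta M$ are pending.
Hence, in the modified formula,
\begin{align}
w_{\eta j}=0\ \text{ for }j>i,\qquad E_\eta\le\frac{i-1}M+\frac4{KM}\le\frac14,\qquad\Gamma(E_\eta)=0.\label{eq:closed}
\end{align}
So the answer involves no vector of a pending node, except for $\bth_\nu$ and, at an alarm, possibly $\bom_\nu$.
If there is no alarm, then $g_\nu=\frac16+c_\nu$ and $Z(c_\nu)=m\one\{V\le1/m\}c_\nu$.
The answer then equals
\begin{align}
Y(\bx,V)+m\,\one\{V\le1/m\}\bigl(s\zeta-\langle\bth_\nu,\bar w_\nu\rho(\bx^0)\rangle\bigr),\label{eq:lin}
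\end{align}
where $Y$ and $\bar w_\nu$ involve only the vectors of passed nodes.

\emph{Step 2: each stage has an alarm with probability at most $1/4$.}
Condition on the earlier stages, the random seed of the method, and all hidden vectors other than $\bth_\nu$.
By Step 1, $\bth_\nu$ still follows $\mathcal N(0,\frac2nI_n)$.
Consider an auxiliary experiment that answers all $N_0$ queries by \eqref{eq:lin} and records $V$ after each query.
Its queries agree with those of the stage up to and including the first alarm, so it suffices to bound the probability of an alarm in this experiment.

After $i$ queries, the posterior law of $\bth_\nu$ is Gaussian, with some mean $\bar\bth_i$ and covariance $\Sigma_i\preceq\frac2nI_n$.
The means form a martingale starting at zero.
With probability $1/m$, a query measures $\bth_\nu$ along a vector $\bw$ of norm at most one with noise variance $s^2$.
Otherwise it gives no information.
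A measurement increases $\|\bar\bth_i\|^2$ in expectation by
\[
\frac{\|\Sigma_i\bw\|^2}{\bw^\top\Sigma_i\bw+s^2}\le\frac4{n^2s^2}.
\]
Doob's maximal inequality gives
\[
\Pr\Bigl(\max_{i\le N_0}\|\bar\bth_i\|>\delta/2\Bigr)\le\frac{16N_0}{mn^2s^2\delta^2}\le16c_1.
\]

Now consider a query made when the posterior mean has norm at most $\delta/2\le1/16$.
Conditionally, $c_\nu$ is Gaussian with mean at most $\delta/2$ in absolute value and variance at most $2/n$.
The first kind of alarm has probability at most $2e^{-n/1024}$.
The second kind is impossible if $s\ge1$.
If $s<1$, its probability is at most
\[
\frac1m\E\bigl[e^{|c_\nu|/\delta}\one\{|c_\nu|>\delta\}\bigr]\le\frac1m\bigl(\E e^{2|c_\nu|/\delta}\bigr)^{1/2}\bigl(2e^{-n\delta^2/16}\bigr)^{1/2}\le\frac Cme^{-n\delta^2/32},
\]
where we used $n\delta^2\ge1/128$.
In this case $s=8\delta$, so $N_0/m\le64c_1(n\delta^2)^2$.
As $t^2e^{-t/32}$ is bounded for $t\ge0$, the total probability of an alarm is at most $Cc_1+2N_0e^{-n/1024}$.
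This is at most $1/4$ if $c_1$ is small and $C_1$ is large.

By Markov's inequality, with probability at least $1/2$, at least half of the stages have no alarm.
The modified run then contains at least $(M/4)^kN_0/2\ge N+1$ queries.

\emph{Step 3: comparison with the true run.}
While a node $\eta$ is pending, all earlier answers and stage changes are determined by variables other than $\bom_\eta$.
By Lemma~\ref{t:facts}(d), the probability that a given query is made while $\eta$ is pending and has $a_\eta>1/4$ is at most $e^{-n'/32}$.
There are at most $2M^k$ nodes and $M^kN_0$ queries.
For large $C_1$, with probability at least $7/8$, this happens for no node and no query.
On that event, the replacement in Step 1 changes nothing.
The two runs then coincide, and \eqref{eq:closed} gives $E_\emptyset\le1/4$ at every query of the modified run.

Finally, the chi-square tail bound shows that all leaves satisfy $1\le\|\bth_\nu\|\le2$ with probability at least $1-2M^ke^{-cn}\ge7/8$.
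The three events hold together with probability at least $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
By translation, assume $\bx_0=\bm0$.
Let $C_2$ be the Lipschitz constant of $\nabla F_0$ and $c_2$ the gradient lower bound in Lemma~\ref{lem:fun}.
Define $\beta,\ell>0$ by $c_2\beta/\ell=3\eps$ and $C_2\beta/\ell^2=H$.
Then $\beta$ is a constant multiple of $\eps^2/H$.
Let $D(\bx)$ be the law of $\beta\xi_0(\bx/\ell)$, and let $f(\bx,\xi):=\xi$.
The objective is $F(\bx)=\beta F_0(\bx/\ell)$.

Fix a small constant $c_3>0$.
Let $M$ be the largest multiple of $4$ with $M^k\le c_3H\Delta/\eps^2$, and put $\Lambda_0:=c_3\Lambda$ and $W_0:=(c_3L/\eps)^{r'}$.
If the constant $c$ of the theorem is small, then $M\ge4$, $\Lambda_0\ge1$, and $c_3L/\eps\ge1$.
Let $m$ attain the maximum defining $\cC(\Lambda_0,W_0)$.

Suppose that $1\le\|\bth_\nu\|\le2$ for all leaves.
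By Lemmas~\ref{lem:fun} and~\ref{lem:dist}, for small $c_3$, the gradient $\nabla F$ is $H$-Lipschitz, the initial gap is at most $2\beta M^k\le\Delta$, and the noise has $L^p$ norm at most $C\beta\Lambda_0\le\sigma$.
The map $D$ is Lipschitz in $\mathcal W_r$ with constant at most
\[
C\eps\,(M^{k/2}+m^{1/r'})\le C\bigl(\sqrt{c_3H\Delta}+c_3L\bigr)\le L.
\]
Thus the instance satisfies all the required assumptions.

Take $n':=\lceil C_3\log(2\cC)\rceil$ for a large constant $C_3$, and put $n:=d-kMn'$.
If the constant $C$ of the theorem is large, then $n\ge d/2\ge n'$.
The constraint $m\le(\sqrt d\Lambda_0)^q$ gives $s\ge d^{-1/2}$, so $n\delta^2\ge1/128$.
By the choice of $m$,
\[
n^2\delta^2s^2m=\frac{n^2}{64d^2}\,\cC(\Lambda_0,W_0).
\]
Since $\cC\ge d^2$ is large, $N_0$ is within constant factors of $\cC$.
As $M\le d\le\cC$, all the conditions of Lemma~\ref{lem:info} on $n$, $n'$, and $N_0$ hold.
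Moreover, $(M/4)^k\ge8^{-k}c_3H\Delta/\eps^2$.
Hence, for small $c$, the lemma applies to every method with at most $c(H\Delta/\eps^2)\cC$ samples.

By averaging, there is a fixed choice of hidden vectors, with all $\|\bth_\nu\|\in[1,2]$, for which $E_\emptyset(\hat\bx/\ell)\le1/4$ with probability at least $1/4$.
On this event, Lemma~\ref{lem:fun}(b) gives $\|\nabla F(\hat\bx)\|\ge3\eps$.
Therefore $\E\|\nabla F(\hat\bx)\|^2\ge9\eps^2/4>\eps^2$.
\end{proof}

\end{document}
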